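# Modified conjugate gradient methods without smoothness: a sharp cube-root law and parameter-free complexity bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yacine and Abd Elhamid proved that their conjugate gradient methods MHS\* and MPRP\* satisfy $\liminf\|g_k\|=0$ when the gradient is Lipschitz and the level set is bounded. We analyze both methods assuming only that the objective is locally Lipschitz and bounded below. The strong Wolfe conditions are imposed on Clarke subgradients, zero steps are allowed, and $\sigma<1/2$ is required for MPRP\*.

For constant parameters $\xi>0$ and $\eta\in[0,1]$, every accumulation point $\bar x$ satisfies
$$\operatorname{dist}(0,\partial f(\bar x))\le A\min\{1,\xi^{1/3}+\eta\sigma\}\operatorname{diam}\partial f(\bar x),$$
where $A$ depends only on $\sigma$. We also prove a finite-time version, and examples show that both results are sharp up to constants. If $\xi$ and $\eta$ are tied to the step length, every accumulation point is Clarke stationary. Under a second rule, which needs no problem data, a single run on a $G$-Lipschitz function with initial gap $\Delta$ reaches a Goldstein $(r,\varepsilon)$-stationary point in $O(\Delta G^2r^{-1}\varepsilon^{-3})$ iterations, for all $r$ and $\varepsilon$ at once. The bounds count line searches, not function evaluations.

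**Keywords:** Conjugate gradient method; Wolfe line search; Global convergence; Nonsmooth optimization; Goldstein stationarity.

## 1 Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them attractive for large problems of the form $\min\{f(x):x\in\mathbb R^n\}$. They generate
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0, \tag{1}$$
where $g_k$ is the gradient, or a subgradient, at $x_k$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For $0<\delta<\sigma<1$, the Wolfe line search (WLS) requires
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2}$$
The strong Wolfe line search (SWLS) also requires $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$.

Al-Baali [1] proved the global convergence of the Fletcher–Reeves (FR) method under the SWLS with $\sigma<1/2$. Dai and Yuan [4] did the same for their method (DY) under the WLS. Many variants are surveyed in [9]. Recently, Yacine and Abd Elhamid [17] proposed MHS\* and MPRP\*, which carry a correction of weight $\eta$ in the numerator of $\beta_k$ and a damping term of weight $\xi$ in the denominator. Their main result [17, Theorems 4 and 5] is $\liminf\|g_k\|=0$. It assumes a bounded level set and a Lipschitz gradient, with $\xi>1$ for MHS\* and $\sigma<1/2$ for MPRP\*.

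CG methods for nonsmooth problems go back to Wolfe [16], who treated convex functions. Bethke, Griewank and Walther [2] extended his method to semismooth nonconvex functions and showed that it can converge only to Clarke stationary points. Lewis and Overton [14] studied the WLS for nonsmooth functions.

Complexity results in the nonconvex case use the subdifferential of Goldstein [8]. With $\partial f$ the Clarke subdifferential [3], put
$$\partial_rf(x)=\operatorname{conv}\bigcup_{\|y-x\|\le r}\partial f(y),\qquad m_r(x)=\operatorname{dist}(0,\partial_rf(x)),\qquad \omega_r(x)=\operatorname{diam}\partial_rf(x).$$
A point is *$(r,\varepsilon)$-stationary* if $m_r(x)\le\varepsilon$. Let $\Delta=f(x_0)-\inf f$. For $G$-Lipschitz functions, the randomized methods of Zhang et al. [18] and Davis et al. [6] find such a point with about $\Delta G^2/(r\varepsilon^3)$ oracle calls. Kong and Lewis [11] bounded the number of line searches of a deterministic method by the same order, for directionally semismooth $f$. Diakonikolas and Guzmán [7] replaced $G$ by the local variation of the subgradients. These methods take $r$ and $\varepsilon$ as input. A parameter-free first-order algorithm is the subject of the recent preprint [19].

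We show that the smoothness and level set assumptions of [17] can be removed, and we determine up to constants what MHS\* and MPRP\* then achieve. We also give two rules for varying $\xi$ and $\eta$. The first gives stationarity along the whole sequence. The second attains the line search count of [11], with the refinement of [7], for every pair $(r,\varepsilon)$ in one run and with no logarithmic loss.

Our bounds count line searches, so they are not directly comparable with oracle bounds. Some restriction of this kind is unavoidable, since deterministic methods admit no dimension-free evaluation bound on the Lipschitz class [10, 13].

Section 2 describes the methods and their descent properties. Section 3 contains the convergence analysis, and Section 4 the matching examples. Section 5 discusses conditional mode regression, and Section 6 concludes.

## 2 Modified formulas and algorithms

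Write $\gamma_k=\|g_k\|$. We allow the parameters $\xi_k\ge0$ and $\eta_k\in[0,1]$ of [17] to depend on $k$. The two formulas are
$$\beta_k^{MHS^*}=\frac{\theta_k\gamma_{k+1}^2}{d_k^Ty_k+\xi_k\|d_k\|\gamma_{k+1}},\qquad \beta_k^{MPRP^*}=\frac{\theta_k\gamma_{k+1}^2}{\gamma_k^2+\xi_k\|d_k\|\gamma_{k+1}}, \tag{3}$$
where
$$\theta_k=1-\eta_k\frac{|g_{k+1}^Td_k|\,|g_{k+1}^Tg_k|}{\gamma_{k+1}^2\|d_k\|\gamma_k}\in[0,1].$$

### 2.1 Main contributions

We study three choices of the parameters.

**Rule I (constant parameters).** Take $\xi_k=\xi>0$ and $\eta_k=\eta$. This includes the methods of [17]. Their behavior is governed by
$$\tau=\min\{1,\xi^{1/3}+\eta\sigma\},\qquad \Lambda=\max\{1,\xi^{-2/3}\}.$$
Theorems 1 and 4 show that $\tau$ is the attainable relative accuracy and that $\Lambda$ is the factor paid in iterations.

**Rule II (step length damping).** Fix $\mu>0$ and take
$$\xi_k=\mu\|s_k\|/\gamma_{k+1},\qquad 0\le\eta_k\le\min\{1,\xi_k\}.$$
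The MHS\* denominator becomes $d_k^T(y_k+\mu s_k)$, a modified secant expression of the type used by Li and Fukushima [15]. Theorem 2 shows that $m_r(x_k)\to0$ for every $r>0$.

**Rule III (parameter-free damping).** Take $\eta_k=0$. Set $\xi_{k-1}=1$ if $k$ is *marked*, and $\xi_{k-1}=0$ otherwise. The indices $1,2,4,8,\dots$ are marked. An index $k$ with $2T<k<4T$, where $T\in\{1,4,16,\dots\}$, is marked if
$$\frac{f(x_i)-f(x_k)}{k-i}\ge\frac{3\,(f(x_0)-f(x_{2T}))}{T}, \tag{4}$$
where $i$ is the last marked index before $k$. No other index is marked. Unmarked iterations are DY or FR iterations, and a mark acts as a partial restart. Theorem 3 gives the resulting complexity bound.

### 2.2 Algorithms

The following assumption is in force throughout.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and bounded below.

The sets $\partial_rf(x)$ are then compact and convex. By upper semicontinuity of $\partial f$, we have $m_r(x)\to m_0(x)$ and $\omega_r(x)\to\omega_0(x)$ as $r\downarrow0$.

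**Algorithm 1.**

1. Choose $x_0$ and $g_0\in\partial f(x_0)$. Stop if $g_0=0$. Otherwise set $d_0=-g_0$ and $k=0$.
2. Find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_k+\alpha_kd_k)$ satisfying the line search conditions. Set $x_{k+1}=x_k+\alpha_kd_k$, and stop if $g_{k+1}=0$.
3. Compute $\beta_k$ by (3) and $d_{k+1}$ by (1). Increase $k$ and return to Step 2.

The results of Sections 2 and 3 cover each of the following settings:

- MHS\* with the SWLS;
- MHS\* with the WLS, provided that all $\eta_k=0$;
- MPRP\* with the SWLS and $\sigma<1/2$.

If the algorithm stops, it has found a Clarke stationary point. Statements about limits refer to infinite runs. The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and $\sigma$ and may change from line to line.

**Lemma 1.** *If $g\in\partial f(x)$ and $g^Td<0$, then some $\alpha\ge0$ and $g^+\in\partial f(x+\alpha d)$ satisfy the SWLS.*

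*Proof.* The function $\psi(\alpha)=f(x+\alpha d)-f(x)-\delta\alpha g^Td$ tends to $+\infty$. It therefore has a minimizer $\alpha$ on $[0,\infty)$, and $\psi(\alpha)\le0$. It suffices to find $g^+$ with $(g^+)^Td=\delta g^Td$.

If $\alpha>0$, this follows from $0\in\partial\psi(\alpha)$ and Clarke's chain rule. If $\alpha=0$, the Clarke directional derivative at $x$ along $d$ is at least $\delta g^Td$. Hence some $\tilde g\in\partial f(x)$ has $\tilde g^Td\ge\delta g^Td>g^Td$, and we take $g^+$ on the segment $[g,\tilde g]$. ∎

For $f\in C^1$, condition (2) excludes $\alpha_k=0$, so Algorithm 1 is the usual CG iteration.

*Remark 1.* Let $f$ be semialgebraic, and suppose that at each trial point $y$ we can compute a subgradient whose inner product with $d$ is $f'(y;d)$, as in [11, 18]. Then the bisection of [14] carries out the WLS in finitely many trials.

Indeed, a trial is accepted if $\psi(\alpha)\le0$ and $\psi'_+(\alpha)\ge(\sigma-\delta)g^Td$. Try $\alpha=0,1,2,4,\dots$ until a trial is accepted or $\psi>0$. Then bisect, keeping ends $\alpha'<\alpha''$ with $\psi(\alpha')\le0<\psi(\alpha'')$ and $\psi'_+(\alpha')<0$. If this never ended, the ends would converge to some $\alpha^*$ with $\psi(\alpha^*)=0$ and $\psi'_+(\alpha^*)\ge0$, so $\alpha'<\alpha^*$ throughout. Since $\psi$ is monotone on a left neighborhood of $\alpha^*$, we would eventually have $\psi(\alpha')>0$, a contradiction.

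### 2.3 The descent direction

For MHS\*, let $c_k=-g_k^Td_k$ and $\kappa=1-\sigma$. For MPRP\*, let $c_k=\gamma_k^2$ and $\kappa=(1-2\sigma)/(1-\sigma)$. Define
$$v_k=-\frac{d_k}{c_k},\qquad h_k=\frac1{\|v_k\|},\qquad \rho_k=g_k^Tv_k,\qquad \lambda_k=\frac{\beta_kc_k}{c_{k+1}},\qquad z_k=\frac{\xi_k\gamma_{k+1}}{h_k}.$$
Then $h_0=\gamma_0$, the slope $-g_k^Td_k/\|d_k\|$ equals $\rho_kh_k$, and (1) becomes
$$v_{k+1}=\lambda_kv_k+g_{k+1}/c_{k+1}. \tag{5}$$
The next lemma adapts the computations of [1, 4].

**Lemma 2.** *We have $0<c_k\le\gamma_k^2/\kappa$ and $\kappa\le\rho_k\le2$. In particular, $g_k^Td_k<0$. Moreover,*
$$0\le\lambda_k\le\frac1{1+z_k},\qquad 1-\lambda_k\le z_k+2\eta_k\min\Big\{1,\frac{2\sigma h_k}{\gamma_{k+1}}\Big\}, \tag{6}$$
$$\frac1{h_{k+1}^2}\le\frac1{(h_k+\xi_k\gamma_{k+1})^2}+\frac3{\gamma_{k+1}^2}, \tag{7}$$
$$f(x_k)-f(x_{k+1})\ge\delta\kappa h_k\|s_k\|. \tag{8}$$

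*Proof.* We use induction, starting from $c_0=\gamma_0^2$ and $\rho_0=1$. Put $l_k=-g_{k+1}^Tv_k$. The WLS gives $l_k\ge-\sigma\rho_k$, and the SWLS gives $|l_k|\le\sigma\rho_k$.

For MHS\*, we have $\rho_k=1$ and $d_k^Ty_k=c_k(1+l_k)$. Hence
$$\frac{c_{k+1}}{\gamma_{k+1}^2}=1-\frac{\theta_kl_k}{1+l_k+z_k}\in\Big(0,\frac1{1-\sigma}\Big],\qquad \lambda_k=\frac{\theta_k}{1+(1-\theta_k)l_k+z_k}. \tag{9}$$
For MPRP\*,
$$\lambda_k=\frac{\theta_k}{1+z_k},\qquad \rho_{k+1}=1-\lambda_kl_k, \tag{10}$$
so the bound $|\rho_k-1|\le\sigma/(1-\sigma)$ passes from $k$ to $k+1$.

In (9), we have $-(1-\theta_k)\le(1-\theta_k)l_k\le1-\theta_k$, because either $|l_k|\le1$ or $\theta_k=1$. Thus, for both methods,
$$1-z_k-2(1-\theta_k)\le\lambda_k\le\frac1{1+z_k}.$$
The definition of $\theta_k$ gives $1-\theta_k\le\eta_k\min\{1,\sigma\rho_kh_k/\gamma_{k+1}\}$, and (6) follows.

Expanding $\|v_{k+1}-g_{k+1}/c_{k+1}\|^2$ and using (5), we get
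$$\|v_{k+1}\|^2-\lambda_k^2\|v_k\|^2=\frac{2\rho_{k+1}}{c_{k+1}}-\frac{\gamma_{k+1}^2}{c_{k+1}^2}. \tag{11}$$
The right side is at most $1/\gamma_{k+1}^2$ for MHS\* and at most $3/\gamma_{k+1}^2$ for MPRP\*. This proves (7). Finally, (8) follows from (2). ∎

## 3 Convergence analysis

The Zoutendijk condition is not available under Assumption 1. We replace it by a potential, which shows that $h_k$ cannot decay while the subgradients stay in a half-space that avoids the origin. For a unit vector $u$, let
$$p_k=\frac1{2\|v_k\|-u^Tv_k},\qquad\text{so that}\qquad \frac{h_k}3\le p_k\le h_k.$$

**Lemma 3.** *Let $\varepsilon>0$. If $u^Tg_k\ge\varepsilon$ and $h_k\le\varepsilon/8$, then $k\ge1$ and*
$$p_k\ge p_{k-1}+\frac{\xi_{k-1}\gamma_k}3+\frac{\kappa\varepsilon p_k^2}{4\gamma_k^2}. \tag{12}$$
*Consequently, if $u^Tg_j\ge\varepsilon$ for $i<j\le k$, then*
$$h_k\ge p_k\ge\min\{p_i,\varepsilon/24\}. \tag{13}$$

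*Proof.* Since $h_k<\varepsilon\le\gamma_k$, we have $k\ne0$. Taking the inner product of (5) with $v_k/\|v_k\|$ gives $\|v_k\|\le\lambda_{k-1}\|v_{k-1}\|+\rho_kh_k/c_k$. Also, $u^Tv_k\ge\lambda_{k-1}u^Tv_{k-1}+\varepsilon/c_k$. As $2\rho_kh_k\le\varepsilon/2$, we obtain
$$\frac1{p_k}+a\le\frac{\lambda_{k-1}}{p_{k-1}},\qquad a=\frac{\kappa\varepsilon}{2\gamma_k^2}.$$
Here $ap_k\le1$. Taking reciprocals and using (6),
$$p_k-\frac{ap_k^2}2\ge\frac{p_k}{1+ap_k}\ge p_{k-1}(1+z_{k-1})\ge p_{k-1}+\frac{\xi_{k-1}\gamma_k}3.$$
This is (12). For (13), note that at each index $j$ either (12) applies or $p_j>\varepsilon/24$. ∎

Given $r>0$, let $i^+$ be the least $k>i$ with $\sum_{j=i}^{k-1}\|s_j\|>r$, and let $i^+=\infty$ if there is none. Suppose that $m_r(x_i)>\varepsilon$, and let $u$ be the direction of the shortest element of $\partial_rf(x_i)$. For $i\le k<i^+$ we have $g_k\in\partial_rf(x_i)$. Hence $u^Tg_k>\varepsilon$, and the algorithm does not stop at these indices. If $i^+<\infty$, then (8) and (13) give
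$$f(x_i)-f(x_{i^+})\ge\delta\kappa r\min\{p_i,\varepsilon/24\}. \tag{14}$$

### 3.1 Constant parameters

Put $A_0=1+8/((1-\sigma)\kappa)$ and $A=24A_0/\kappa$.

**Lemma 4.** *Use Rule I. Let $K$ be a compact convex set with $e=\operatorname{dist}(0,K)>A\tau\operatorname{diam}K$. If $g_k\in K$ for all $k\in I=\{i,\dots,j\}$, then*
$$|I|\le C\Lambda,\qquad \sum_{k\in I,\ h_k\le e/8}\frac{h_k^2}{\gamma_k^2}\le C\min\Big\{1,\ \max_{k\in I}\frac{h_k}e\Big\}.$$

*Proof.* Let $u$ be the direction of the shortest element of $K$, so that $u^Tg_k\ge e$ on $I$. Let $i'$ be the first index in $I$ with $h_{i'}>e/8$, and let $i'=j+1$ if there is none.

For $i\le k<i'$, inequality (12) holds with $\varepsilon=e$. If $i'>i$, summing it gives
$$\sum_{i\le k<i'}h_k^2/\gamma_k^2\le Ch_{i'-1}/e,$$
which is within the claimed bound. Since $X+Y\ge X^{2/3}Y^{1/3}$ for $X,Y\ge0$, inequality (12) also gives
$$p_k^{1/3}-p_{k-1}^{1/3}\ge\frac{p_k-p_{k-1}}{3p_k^{2/3}}\ge c\,\xi^{2/3}e^{1/3}.$$
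As $p_k\le e/8$ on this range, $i'-i\le C\xi^{-2/3}$. This finishes the proof if $i'\ge j$.

Suppose that $i'<j$. By (2),
$$\operatorname{diam}K\ge y_{i'}^Td_{i'}/\|d_{i'}\|\ge(1-\sigma)\kappa e/8.$$
Hence $\gamma_k\le e+\operatorname{diam}K\le A_0\operatorname{diam}K$ on $I$, and so
$$\tau\le\tau\gamma_k/e\le\kappa/24. \tag{15}$$
In particular, $\tau=\xi^{1/3}+\eta\sigma$. By (13), $h_k\ge e/24$ for $i'\le k\le j$. For $i'\le k<j$ and $\gamma=\gamma_{k+1}$, inequalities (6) and (15) yield
$$(1-\lambda_k)\|v_k\|\le\frac{\xi\gamma}{h_k^2}+\frac{4\eta\sigma}\gamma\le\frac e{\gamma^2}\Big[576\Big(\frac{\tau\gamma}e\Big)^3+\frac{4\tau\gamma}e\Big]\le\frac{\kappa e}{2\gamma^2}.$$
Thus (5) gives $u^Tv_{k+1}\ge u^Tv_k+\kappa e/(2\gamma_{k+1}^2)$. Since $|u^Tv_k|\le24/e$, we conclude that
$$\sum_{i'<k\le j}\frac1{\gamma_k^2}\le\frac{96}{\kappa e^2}.$$
By (15), this implies $j-i'\le C/\tau^2\le C\Lambda$. It also bounds the remaining part of the sum in the lemma by a constant, which suffices because $h_{i'}/e>1/8$. ∎

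**Theorem 1.** *Let Assumption 1 hold and use Rule I.*

*(a) Every accumulation point $\bar x$ of the iterates satisfies*
$$\operatorname{dist}(0,\partial f(\bar x))\le A\tau\operatorname{diam}\partial f(\bar x).$$

*(b) Let $r,\varepsilon>0$. If $m_r(x_k)>\max\{\varepsilon,A\tau\omega_r(x_k)\}$ for all $k<N$, then*
$$N\le C\Lambda\,\frac{\Delta}{r\varepsilon}.$$

*Proof.* (a) Suppose not. Then $m_r(\bar x)>A\tau\omega_r(\bar x)$ for some $r>0$. By Lemma 4 with $K=\partial_rf(\bar x)$, each visit to the ball $B(\bar x,r/2)$ is followed by an exit from $B(\bar x,r)$. By (7), every iterate in the larger ball has
$$h_k\ge m_r(\bar x)/\sqrt{\xi^{-2}+3}.$$
By (8), each such passage lowers $f$ by a fixed positive amount. There are infinitely many disjoint passages, which contradicts Assumption 1.

(b) By Lemma 4, $k^+-k\le C\Lambda$ for $k<N$. Put $k_0=0$ and $k_{j+1}=k_j^+$, and divide $\{0,\dots,N-1\}$ into the nonempty blocks $I_j=\{k<N:k_j\le k<k_{j+1}\}$. Let $i_j$ maximize $h_k$ on $I_j$, and put $b_j=\min\{1,h_{i_j}/\varepsilon\}$.

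Whenever $I_{j+2}$ exists, we have $i_j^+\le k_{j+2}\le i_{j+2}$. Hence the intervals $[i_j,i_j^+)$ with $j$ of a fixed parity are disjoint, and (14) gives
$$\sum_jb_j\le\frac{48\Delta}{\delta\kappa r\varepsilon}. \tag{16}$$

Call $k<N$ *steep* if $h_k>\varepsilon/8$, and *flat* otherwise. A block containing a steep index has $b_j>1/8$. So there are at most $C\Lambda\sum_jb_j$ steep indices.

For flat $k$, put $q_k=h_k/\gamma_k\le1/8$. Applying Lemma 4 to each block, with $K=\partial_rf(x_{k_j})$, gives
$$\sum_{k\text{ flat}}q_k^2\le C\sum_jb_j. \tag{17}$$
By (7) and the inequality $q^2+\xi/q\ge\xi^{2/3}$, every flat $k$ satisfies
$$\frac{h_{k-1}}{h_k}\le(1-3q_k^2)^{-1/2}-\frac\xi{q_k}\le1+2q_k^2-\frac\xi{q_k}\le1+3q_k^2-\xi^{2/3}.$$
Let $H_k=\min\{h_k,\varepsilon/8\}$. Then $\log(H_{k-1}/H_k)$ is at most $3q_k^2-\xi^{2/3}$ for flat $k$, and at most $0$ for steep $k\ge1$. The sum of these logarithms over $1\le k<N$ is nonnegative, because $H_0=\varepsilon/8$. Hence there are at most $3\xi^{-2/3}\sum_{k\text{ flat}}q_k^2$ flat indices. Together with (16) and (17), this proves (b). ∎

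**Corollary 1.** *Use Rule I.*

*(a) If $f\in C^1$ and the initial level set is bounded, then $\|g_k\|\to0$ for every $\xi>0$ and $\eta\in[0,1]$.*

*(b) Let $f$ be $G$-Lipschitz, and let $0<\varepsilon\le G$, $\xi=(\varepsilon/(4AG))^3$ and $\eta\sigma\le\xi^{1/3}$. Then, for every $r>0$, an $(r,\varepsilon)$-stationary iterate occurs within $C\Delta G^2/(r\varepsilon^3)$ iterations.*

*Proof.* In (a), the iterates are bounded and $\operatorname{diam}\partial f\equiv0$, so Theorem 1(a) applies. In (b), we have $A\tau\omega_r\le2A\tau G\le\varepsilon$, so Theorem 1(b) applies. ∎

Part (a) contains Theorems 4 and 5 of [17]. This smooth case could also be derived from the classical angle condition, which (7) implies. The new content of Theorem 1 is the nonsmooth case and the dependence on $\xi$ and $\eta$.

### 3.2 Variable parameters

Rules II and III both rely on the following estimate.

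**Lemma 5.** *Let $m_r(x_i)>\varepsilon$, $\omega_r(x_i)\le\omega$ and $p_i\ge\varepsilon/24$, with $u$ chosen as in (14). If $i\le j<i^+$ and $\sum_{k=i}^{j-1}(1-\lambda_k)\le26$, then $j-i\le C(1+\omega/\varepsilon)^2$.*

*Proof.* Let $\bar g$ be the shortest element of $\partial_rf(x_i)$, and let $e=\|\bar g\|$. For $i\le k\le j$, inequality (13) gives $\|v_k\|\le24/\varepsilon$. The number $|\bar g^Tv_k|$ is at most $e\|v_k\|$, and it is also at most $\rho_k+\omega\|v_k\|$. Therefore
$$|\bar g^Tv_k|\le B:=24\min\{e,\varepsilon+\omega\}/\varepsilon.$$
For $i\le k<j$, we have $\bar g^Tg_{k+1}\ge e^2$ and $\gamma_{k+1}\le e+\omega$. So (5) gives
$$\bar g^Tv_{k+1}\ge\bar g^Tv_k-(1-\lambda_k)B+\kappa(1+\omega/e)^{-2}.$$
Summing, we get $\kappa(j-i)\le28B(1+\omega/e)^2$. The claim follows from $e>\varepsilon$ and $(1+\omega/e)\min\{e,\varepsilon+\omega\}\le\varepsilon+2\omega$. ∎

The next theorem bounds the total number of nonstationary iterates, and not only the index of the first stationary one. It couples $r$ and $\varepsilon$ in the same way as the Goldstein modulus of [12].

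**Theorem 2.** *Let Assumption 1 hold and use Rule II. Then $m_r(x_k)\to0$ for every $r>0$, and every accumulation point is Clarke stationary. Moreover, if $\varepsilon>0$, $r=\varepsilon/\mu$ and $\omega_r(x_k)\le\omega$ for all $k$, then*
$$\#\{k:m_r(x_k)>\varepsilon\}\le C\Big(1+\frac\omega\varepsilon\Big)^2\frac\Delta{r\varepsilon}.$$

*Proof.* Fix $\varepsilon$, put $r=\varepsilon/\mu$, and call $i$ *bad* if $m_r(x_i)>\varepsilon$. Let $i$ be bad, and choose $u$ as in (14).

We first show that $p_i\ge\varepsilon/24$. Let $i'\le i$ be the least index such that $x_{i'},\dots,x_i$ all lie within distance $r$ of $x_i$. If $h_k>\varepsilon/8$ for some $k\in[i',i]$, the claim follows from (13). Otherwise (12) applies throughout $[i',i]$. Then $i'\ge1$ and $\|x_{i'-1}-x_i\|>r$, so
$$p_i\ge\frac\mu3\sum_{k=i'-1}^{i-1}\|s_k\|>\frac\varepsilon3.$$

Now let $i\le j<i^+$. By (6), (13) and Rule II,
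$$\sum_{k=i}^{j-1}(1-\lambda_k)\le\sum_{k=i}^{j-1}\mu\|s_k\|\Big(\frac1{h_k}+\frac2{\gamma_{k+1}}\Big)\le\frac{26\mu r}\varepsilon=26.$$
Lemma 5 gives $i^+-i\le C(1+\omega_r(x_i)/\varepsilon)^2<\infty$. By (14), $f$ decreases by at least $\delta\kappa r\varepsilon/24$ between $i$ and $i^+$.

Cover the bad indices by disjoint intervals $[i,i^+)$, each starting at the first bad index not yet covered. At most $24\Delta/(\delta\kappa r\varepsilon)$ intervals are used. This proves the counting bound. It also shows that there are finitely many bad indices even when $\omega_r(x_k)$ is unbounded.

Since $\varepsilon$ is arbitrary and $m_r$ is nonincreasing in $r$, we get $m_r(x_k)\to0$ for each $r>0$. Finally, $m_{2r}(\bar x)\le m_r(x_k)$ whenever $\|x_k-\bar x\|\le r$. So an accumulation point $\bar x$ has $m_{2r}(\bar x)=0$ for all $r>0$, and hence $0\in\partial f(\bar x)$. ∎

Rule III removes the need to choose any parameter in terms of $r$ or $\varepsilon$.

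**Theorem 3.** *Let Assumption 1 hold and use Rule III. For all $r,\varepsilon>0$ and $\omega\ge0$, if $m_r(x_k)>\varepsilon$ and $\omega_r(x_k)\le\omega$ for all $k<N$, then*
$$N\le C\Big(1+\frac\omega\varepsilon\Big)^2\frac\Delta{r\varepsilon}.$$

*Proof.* Assume that $N\ge1$. Let $E=\delta\kappa r\varepsilon/24$. Choose an integer $M\le C(1+\omega/\varepsilon)^2$ such that the bound in Lemma 5 is at most $M-2$.

Suppose that $i$ is marked, that $i+M\le N$, and that no index strictly between $i$ and $i+M$ is marked. By (7), $h_i\ge\gamma_i/2$, so $p_i\ge\varepsilon/6$. Also, $\lambda_k=1$ for $i\le k\le i+M-2$. Lemma 5 with $j=\min\{i^+,i+M\}-1$ shows that $i^+<i+M$. By (14),
$$f(x_i)-f(x_{i+M})\ge E. \tag{18}$$

Write $F_k=f(x_0)-f(x_k)$ and $R_T=F_{2T}/T$. Let $T_0$ be the least power of $4$ with $T_0\ge M$, so that $T_0<4M$. We claim that
$$R_T\ge\frac E{12M}\quad\text{for every power $T\ge T_0$ of $4$ with }2T\le N. \tag{19}$$
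For $T=T_0$, this follows from (18) with $i=T_0$. Assume that (19) holds for $T$ and that $8T\le N$.

If $3R_T>E/M$, then $R_{4T}\ge R_T/4>E/(12M)$, as required.

If $3R_T\le E/M$, let $i$ be the last marked index in $[2T,4T)$. If $i+M<4T$, then (18) and (4) would make $i+M$ marked. Hence $i\ge4T-M\ge3T$. Adding the decreases guaranteed by (4) between consecutive marks in $[2T,i]$ gives
$$F_{8T}\ge F_i\ge F_{2T}+3R_T(i-2T)\ge4F_{2T}.$$
Thus $R_{4T}\ge R_T$, and (19) is proved.

If $N\ge2T_0$, the largest $T$ in (19) satisfies $N<8T\le96M\Delta/E$. If $N<2T_0$, then $N<8M$. In that case we use Goldstein's descent property: since $m_r(x_0)>\varepsilon$, the mean value theorem gives $f(x_0-ru)\le f(x_0)-r\varepsilon$, with $u$ as in (14). Hence $\Delta\ge r\varepsilon$, and $N<8M\Delta/(r\varepsilon)$. ∎

The same algorithm, with no change of parameters, therefore has both of the following guarantees.

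- If $f$ is $G$-Lipschitz, it reaches an $(r,\varepsilon)$-stationary point within $C\Delta G^2/(r\varepsilon^3)$ iterations, for all $r>0$ and $0<\varepsilon\le G$.
- If $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ on $\mathbb R^n$ with $0<\nu\le1$, it reaches $\|g_k\|\le2\varepsilon$ within $CL^{1/\nu}\Delta\varepsilon^{-1-1/\nu}$ iterations. To see this, take $r=(\varepsilon/L)^{1/\nu}$ and $\omega=2\varepsilon$.

## 4 Worst-case examples

We now show that both parts of Theorem 1 are sharp. The steps constructed below are positive, and $f$ is continuously differentiable near each constructed iterate. The examples therefore do not exploit zero steps or the choice of subgradient.

**Theorem 4.** *Consider either method with Rule I and the SWLS, and let $r,\varepsilon>0$.*

*(a) There is a coercive $(C\varepsilon/\tau)$-Lipschitz function on $\mathbb R^3$ with $\Delta\le Cr\varepsilon$, and an infinite run with $m_r(x_k)\ge2\varepsilon$ for all $k$. The run converges to a point $\bar x$ with*
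$$\operatorname{dist}(0,\partial f(\bar x))\ge2\varepsilon\ge c\tau\operatorname{diam}\partial f(\bar x).$$

*(b) For every $N\ge1$, there is a coercive $C\varepsilon$-Lipschitz function on $\mathbb R^3$ with*
$$\Delta\le Cr\varepsilon\sum_{k=1}^N\max\{1/k,1/\Lambda\},$$
*and a run with $m_r(x_k)>\max\{\varepsilon,A\omega_r(x_k)\}$ for all $k<N$. In particular, $N\ge c\Lambda\Delta/(r\varepsilon)$ when $N\ge\Lambda(1+\log\Lambda)$.*

*Proof.* Rule I and the SWLS are invariant under positive rescaling of $f$ and of $x$. We therefore work with unit vectors $g_k$ and rescale at the end. Write $t_k=\|v_k\|$, so that $t_0=1$ and $z_k=\xi t_k$.

**(a) The directions.** Put $T=22/\tau$ and $b=1/(100T)$. A prime denotes the last two coordinates of a vector. Starting from any unit vector $g_0=(b,g_0')$, we construct unit vectors $g_k=(b,g'_k)$ with
$$l_k=-g_{k+1}^Tv_k=\sigma\rho_k/4.$$
This choice satisfies the curvature condition of the SWLS. By (9)–(11), it also gives
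$$\tfrac45\le c_k\le1,\qquad\tfrac34\le\rho_k\le1,\qquad\lambda_k\le\frac{\theta_k}{1+\xi t_k},\qquad\tfrac12\le t_{k+1}^2-\lambda_k^2t_k^2\le1. \tag{20}$$

Suppose that $g_0,\dots,g_k$ have been constructed and that $t_j^2\le T^2+1$ for $j\le k$. Put $P_{ij}=\lambda_i\cdots\lambda_{j-1}$, with $P_{jj}=1$, and $J=\lceil16T^2\rceil$. For $J\le j\le k$, (20) gives
$$t_j^2\ge\tfrac12\sum_{i\le j}P_{ij}^2\ge\tfrac J2P_{j-J,j}^2,$$
so $P_{j-J,j}\le1/2$. By (5), the first coordinate of $v_k$ is $bS_k$, where
$$0<S_k=\sum_{i\le k}P_{ik}/c_i\le\tfrac52J\le41T^2.$$
Thus $bS_k\le T/2$ and $b^2S_k\le1/4$.

We need $(g'_{k+1})^Tv'_k=-l_k-b^2S_k$, a number of modulus at most $1/2$. On the other hand, $(g'_k)^Tv'_k=\rho_k-b^2S_k\in[1/2,1]$. So a solution with $\|g'_{k+1}\|=\|g'_k\|$ exists. We choose it in the same closed half-plane bounded by $\mathbb Rv'_k$ as $g'_k$.

If $t_k<T$, then $t_{k+1}^2\le T^2+1$ by (20). If $t_k\ge T$, then $\|v'_k\|\ge T/2\ge11$. The components of $g'_k$ and $g'_{k+1}$ along $v'_k$ then have modulus at most $1/11$, so $g_{k+1}^Tg_k\ge1-2/121>1/2$. This gives $1-\theta_k\ge\eta\sigma/(11t_k)$, and
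$$t_k^2(1-\lambda_k^2)\ge\max\Big\{\frac{\eta\sigma t_k}{11},\frac{\xi t_k^3}{1+\xi t_k}\Big\}\ge1,$$
because $\eta\sigma\ge\tau/2$ or $\xi^{1/3}\ge\tau/2$. Hence $t_{k+1}\le t_k$, and the induction continues.

**The function.** Put $x_0=0$ and $s_k=-4^{-k}v_k/\|v'_k\|$. Since $\|v'_k\|\ge1/2$, the iterates converge to a point $\bar x$, and $|g_k^Ts_k|\le2\cdot4^{-k}$. Moreover,
$$\tfrac23\,4^{-k}\le\|x'_k-\bar x'\|\le\tfrac43\,4^{-k},$$
so the discs with centers $x'_k$ and radii $4^{-k}/5$ are disjoint. Let $\chi$ be a smooth cutoff that equals $1$ near the origin and is supported in the disc of radius $1/5$. Define
$$\Phi(y)=\sum_{k\ge0}\chi\big(4^k(y-x'_k)\big)\big(3\cdot4^{-k}+(g'_k)^T(y-x'_k)\big),\qquad \tilde f(x)=bx^{(1)}+\Phi(x').$$
The terms have disjoint supports and uniformly bounded gradients, so $\Phi$ is bounded and $C$-Lipschitz. We have $\nabla\tilde f(x_k)=g_k$. Since the first coordinate decreases along the run,
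$$\tilde f(x_k)-\tilde f(x_{k+1})\ge\tfrac94\,4^{-k}\ge|g_k^Ts_k|.$$
Hence the SWLS holds at every step. Finally, take
$$f(x)=\frac{2\varepsilon\zeta}b\,\tilde f(x/\zeta)+3\varepsilon\operatorname{dist}(x,B(0,3r)).$$
Here $\zeta>0$ is so small that the rescaled run lies in $B(0,r)$ and $(2\varepsilon\zeta/b)\sup|\Phi|\le r\varepsilon$. This function is coercive and $(C\varepsilon/\tau)$-Lipschitz, and $\Delta\le8r\varepsilon$. In the interior of $B(0,3r)$, every subgradient has first coordinate $2\varepsilon$. This proves (a).

**(b) The directions.** We arrange that $g_{k+1}^Td_k=0$. Then both methods have $c_k=\theta_k=1$, $\beta_k=1/(1+\xi t_k)$ and $t_{k+1}^2=1+\beta_k^2t_k^2$. This recursion defines a nondecreasing sequence, and $t_{k+1}^2\ge t_k^2+1/2$ as long as $\xi t_k^3\le1/4$. Hence
$$t_k^{-2}\le C\max\{1/(k+1),1/\Lambda\}. \tag{21}$$

Let $\varphi_k=\arcsin(1/t_k)$. On the circle of unit vectors with first coordinate $1/2$, choose points $w_0,w_1,\dots$ so that the angle between $w_{k-1}$ and $w_k$ is $\varphi_k$, always advancing in the same sense along the shorter arc. This is possible because $\varphi_k\le\pi/2$. Put
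$$g_0=-w_0,\qquad g_k=\frac{\cos\varphi_k\,w_{k-1}-w_k}{\sin\varphi_k}\quad(k\ge1).$$
These are unit vectors with $g_k^Tw_{k-1}=0$. Since $\cot\varphi_k=\beta_{k-1}t_{k-1}$, recursion (1) gives $d_k=t_kw_k$. For $k\ge1$,
$$-g_k=\frac{w_k-w_{k-1}}{\sin\varphi_k}+\tan(\varphi_k/2)\,w_{k-1}.$$
This vector is within $C\varphi_k$ of the unit tangent of the circle at both $w_{k-1}$ and $w_k$. Consequently $\|g_{k+1}-g_k\|\le C/t_k$, and this is trivially true for $k=0$ as well.

**The function.** Put $s_k=w_k/t_k$, $f_0=0$ and $f_{k+1}=f_k+g_k^Ts_k=f_k-t_k^{-2}$. These data satisfy the SWLS. Along the polygon $P$ through $x_0,\dots,x_N$, the first coordinate grows at rate $1/2$. So arc length on $P$ is at most twice Euclidean distance. Summing along $P$, we obtain for all $i,j\le N$
$$\|g_i-g_j\|\le C\|x_i-x_j\|,\qquad|f_j-f_i-g_i^T(x_j-x_i)|\le C\|x_i-x_j\|^2.$$
By the Whitney–Glaeser extension theorem (see [5]), data satisfying these two inequalities are interpolated by a function $\Phi$ on $\mathbb R^3$ whose gradient is Lipschitz, with constant at most an absolute multiple of $C$.

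Let $U$ be the closed $1$-neighborhood of $P$. The edges of $P$ have length at most $1$, so $\|\nabla\Phi\|\le C$ within distance $2$ of $P$. It follows that $\Phi$ is $C$-Lipschitz on $U$: join two points by a segment if their distance is at most $1$, and through $P$ otherwise. With this constant, the McShane extension
$$\tilde f(x)=\min_{y\in U}\{\Phi(y)+C\|x-y\|\}$$
is Lipschitz and coercive, and it equals $\Phi$ on $U$. Its initial gap is at most $C+\sum_{k<N}t_k^{-2}$.

For a sufficiently small constant $r_0\in(0,1)$, the inclusion $\partial_{r_0}\tilde f(x_k)\subset B(g_k,Cr_0)$ gives $m_{r_0}(x_k)>\max\{1/2,A\omega_{r_0}(x_k)\}$. By (21), the function $f(x)=(2\varepsilon r/r_0)\tilde f(r_0x/r)$ has the required properties. ∎

Thus the choice of parameters in Corollary 1(b) cannot be improved.

**Corollary 2.** *Let $G\ge C\varepsilon$ and $\bar\Delta\ge Cr\varepsilon\log(G/\varepsilon)$, with $C$ sufficiently large. For every choice of constant parameters, there is a $G$-Lipschitz function with $\Delta\le\bar\Delta$ on which some SWLS run needs at least $c\bar\Delta G^2/(r\varepsilon^3)$ iterations to reach an $(r,\varepsilon)$-stationary point.*

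*Proof.* Let $C_1$ be the constant in Theorem 4(a). If $\tau\ge C_1\varepsilon/G$, use that example. Otherwise $\tau<1$ and $\Lambda\ge(G/(C_1\varepsilon))^2$. The example in Theorem 4(b) then has
$$\Delta\le Cr\varepsilon\big(\log(G/\varepsilon)+N\varepsilon^2/G^2\big).$$
Take the largest $N$ for which the right side is at most $\bar\Delta$. ∎

## 5 Application in conditional mode regression

In [17], the conditional mode is estimated by maximizing a kernel estimator $\hat f(y\mid x)$ over $y$. The kernel in $y$ is a product of Epanechnikov factors. As a probability density, it is proportional to $\prod_j\max\{1-y_j^2,0\}$. The objective $-\hat f(\cdot\mid x)$ is therefore not differentiable in general, and the smooth theory need not apply.

This objective is, however, Lipschitz, semialgebraic and compactly supported. Theorems 1–3 apply to it, and Remark 1 makes each line search finite for MHS\* with $\eta_k=0$. If $\hat f(y_0\mid x)>0$, the iterates are bounded. Under Rule II, they then approach the set of Clarke stationary points. Such a point need not be the global mode.

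## 6 Conclusion

The convergence theory of MHS\* and MPRP\* extends to locally Lipschitz functions that are bounded below. With constant parameters, the worst-case relative accuracy has exact order $\min\{1,\xi^{1/3}+\eta\sigma\}$, and the factor $\max\{1,\xi^{-2/3}\}$ in the iteration bound cannot be reduced. Damping by the step length makes every accumulation point Clarke stationary. Damping triggered by the observed decrease gives one algorithm whose complexity bound holds for all radii and tolerances simultaneously.

Our lower bounds concern constant parameters only, and we have not tested the two new rules numerically.
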